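# Minimax-Optimal Joint Estimation of Multiple Sparse Gaussian Graphical Models in Near-Linear or Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint estimation of $K$ sparse Gaussian Graphical Models (sGGMs) on $p$ variables, with $n$ samples per task. The FASJEM estimator of Wang, Gao and Qi processes all $Kp^2$ parameters, as do the later joint estimators known to us. We show that optimal accuracy does not require this. Assuming bounded eigenvalues, we make three contributions. (1) We attain the minimax Frobenius rate while dividing the cost $Knp^2$ by the average number of tasks that share an entry. For many tasks on a common sparse graph, the cost is near-linear in the input. (2) For a common graph, $K\ge n^{\gamma}\log(Kp)$ tasks and $n$ at most a small power of $p$, the search for edges is subquadratic in $p$, with exponents down to $1.581$. (3) For a common graph and $K\gg\log p$, we determine the exact minimax constant and approach it at the same search cost. We also show that the rate stated for FASJEM is unattainable and give the correct one.

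## 1 Introduction

Molecular studies often measure the same thousands of variables in many tissues or cell lines, with few samples from each. Every context has its own dependency graph, and these graphs overlap. A joint estimator uses the overlap to lower its error. This paper shows that the overlap also lowers the amount of computation.

In task $i$ we observe $n$ samples from $N_p(0,\Sigma^{(i)})$, and all samples are independent. The graph of task $i$ is the support of $\Omega^{(i)}=(\Sigma^{(i)})^{-1}$. Suppose the $K$ precision matrices have $s$ nonzero entries in total, located at $s_{\mathcal G}$ distinct positions.

The main result of Wang, Gao and Qi [1, Corollary 5.5] states a squared Frobenius error of $O(s\log(Kp)/(Kn))$ for FASJEM when $n\le p$. As Section 5 shows, the denominator has to be $n$. FASJEM also forms and inverts $K$ matrices of size $p\times p$ before it starts.

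We introduce an iterated thresholding joint estimator for multiple sGGMs (ITJEM) and a refitted variant (ITJEM-R). Our contributions are:

- **Fast computation:** ITJEM takes $\tilde O(Kns_{\mathcal G}+Knp^2s_{\mathcal G}/s)$ operations. For a common graph the second term is $np^2$, the price of one sample covariance matrix. (Theorem 5.1)
- **Subquadratic computation:** With enough tasks, that term falls to $p^{2-c}$, and in the best case below $p^{1.581}$, with no loss of accuracy. (Theorem 5.2)
- **Convergence rate:** The squared error is $O\big((s\log(eKs_{\mathcal G}/s)+s_{\mathcal G}\log p)/n\big)$. This needs no sparse covariance, degree bound or minimum sample size, and it is minimax optimal. (Theorems 5.3 and 5.4)
- **Exact constant:** When $K\gg\log p$, not knowing the common graph costs only a factor $1+o(1)$ in minimax risk. (Theorem 5.5)

*Att:* Numbers that begin with "S:" refer to the appendix, which contains the proofs. We report no experiments.

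*Notations:* For an array $A=(A^{(1)},\dots,A^{(K)})$ of $p\times p$ matrices, $A_{kj}\in\mathbb R^K$ is the *group* at position $(k,j)$, and $A_j$ collects the $j$-th columns. Products are taken task by task. $\|\cdot\|$ is the Euclidean norm of all entries.

$\Omega_j$ has $s_j$ nonzero entries and $d_j$ nonzero groups, diagonal included. Thus $s=\sum_js_j$ and $s_{\mathcal G}=\sum_jd_j$. We assume $p\ge3$ and write $\ell=\log(Kp)$ and $p'=\max(p,n)$.

Constants $c,C$ may depend on $\kappa$ below and on parameters declared fixed. $\tilde O$ hides powers of $\ell$, and "w.h.p." means with probability $1-O(p^{-3})$. We count real arithmetic operations and store outputs sparsely. $\omega$ is the matrix multiplication exponent.

## 2 Background

**Elementary estimators:** An elementary estimator [2] thresholds the sample covariance, inverts it, and shrinks the result. FASJEM does this for $K$ tasks, with one entry-wise and one group-wise regularizer.

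**The error bound of FASJEM:** The proof in [1] places the sample covariances in a block-diagonal matrix and applies a concentration inequality with $n_{tot}=Kn$ samples. Each block averages only $n$ samples, so the argument supports at best $s\log(Kp)/n$.

**Our condition:** We assume throughout:

**(C-Eig)** $I\preceq\Omega^{(i)}\preceq\kappa I$ for all $i$, with a known constant $\kappa\ge2$.

Applied to eigenvectors, the conditions C-MinInf$\Sigma$ and C-Sparse$\Sigma$ of [1] place the spectrum of $\Omega^{(i)}$ in $[\kappa_2,\kappa_1]$. They therefore imply (C-Eig) after rescaling.

## 3 Method: A joint estimator without covariance matrices

### 3.1 Method I: ITJEM

We replace the inversion by repeated steps toward $\Sigma\Theta=I$. Let $\mathcal S_\lambda$ be entry-wise soft-thresholding, and let $\mathcal B_\lambda(y)=(1-\lambda/\|y\|)_+\,y$. The map $\mathrm{clip}$ truncates entries to $[-\kappa,\kappa]$. Put $\beta=1-1/\kappa$ and $\sigma=C_0\kappa$, where $C_0\ge1$ is the absolute constant in (S:2–1).

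**Algorithm 1** (input $r\ge\log p'$)

1. Split each task's samples into batches of sizes $m_t=2\lceil\beta^{-t}\rceil$, $t=1,\dots,T$, with $T$ as large as possible.
2. Set $u=\log(e+K/r)$, $\lambda_t=\sigma\sqrt{u/m_t}$, $\lambda'_t=8\sigma\sqrt{r/m_t}$ and $\Theta^0=0$.
3. For $t=1,\dots,T$, let $\widehat\Sigma$ be the sample covariances of batch $t$ and let $M=\widehat\Sigma\Theta^{t-1}$. Set
$$\Theta^t_{kj}=\mathcal B_{\lambda'_t}\circ\mathcal S_{\lambda_t}\big([\Theta^{t-1}+I-\mathrm{clip}(M)]_{kj}\big).$$
Then project each column of each task onto the Euclidean ball of radius $\kappa$.
4. Return $\widehat\Omega=\Theta^T$.

This defines the estimator. Our fast implementations obtain the same output without forming the full arrays $\widehat\Sigma$ or $M$. A larger $r$ makes them faster.

### 3.2 Method II: ITJEM-R

Let $S\ni j$ have $q$ elements. The *fit on $S$* from a batch of size $m$ is
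$$\hat\theta^{(i)}=\frac{m-q-1}{m}\big(\widehat\Sigma^{(i)}_{SS}\big)^{-1}e_j,$$
extended by zeros.

For an array $\Theta$, put $\bar M=\Sigma\Theta$. A *$\tau$-list* for $\Theta$ contains every position with $\|\bar M_{kj}\|\ge\tau$ and only positions with $\|\bar M_{kj}\|\ge\tau/5$. Lemma S:1.3 computes one from data.

**Algorithm 2** (input $\epsilon\in(0,1/2]$)

Set $a=\epsilon^3$, $J=\lceil2\kappa\log(1/a)\rceil$ and $m=2\lfloor\epsilon n/(4J+6)\rfloor$. Steps 1–3 use $2J+3$ disjoint batches of size $m$.

1. Run Algorithm 1 with $r=K$ on one batch. Let $S_j$ consist of $j$ and the indices of the nonzero groups in column $j$.
2. Repeat $J$ times. Fit every column on its $S_j$ with one batch. With another batch, compute a $\tau$-list for the fitted array, where $\tau^2=a^2K/m$. Add $k$ to $S_j$ for each listed $(k,j)$.
3. Compute two independent fits $\hat\theta,\hat\theta'$ on each $S_j$. Remove every $k\ne j$ with $\langle\hat\theta_k,\hat\theta'_k\rangle<aK/m$.
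4. Fit on each $S_j$ with all unused samples, and project columns as in Algorithm 1.

If some $|S_j|$ ever exceeds $m/2$, return zero.

### 3.3 Finding the active groups

In both methods the expensive step is to locate the few large groups. We give two ways to do it.

The first looks at a few random tasks in full and at the others through coarse sketches. A group spread over many tasks shows up in the former. A group concentrated on few tasks has large entries, which the sketches detect.

The second uses a gap created by joint estimation. For a common graph, the optimal error allows us to miss groups of squared norm well below $K/n$. Yet a squared norm can be measured with noise of order $\sqrt{K\ell}/n$. The groups that matter thus exceed the noise by a factor $\sqrt{K/\ell}$, and tensor powers amplify this factor.

## 4 Connecting to Relevant Studies

**Multi-sGGM estimators:** Joint estimators include penalized likelihood [3], constrained $\ell_1$ minimization [4], node-wise regression [5] and a recent shared-support method [6]. Like FASJEM, they process all $Kp^2$ parameters.

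Table 1: Orders of error and cost for $n\le p$, without fast matrix multiplication. Costs omit logarithms, and the last row assumes the setting of Theorem 5.5.

| Method | Squared Frobenius error | Operations |
|---|---|---|
| FASJEM [1], corrected | $s\log(Kp)/n$ | $Knp^2+Kp^3$ |
| ITJEM | $(s\log(eKs_{\mathcal G}/s)+s_{\mathcal G}\log p)/n$ | $Kns_{\mathcal G}+Knp^2s_{\mathcal G}/s$ |
| ITJEM-R | $(1+O(\epsilon))\kappa^2K(s_{\mathcal G}+p)/n$ | $Knds_{\mathcal G}+np^2$ |

**Convergence rate analysis:** The form of our rate is known from multi-task regression [7] and double sparse regression [8, 9]. We also recall a node-wise version of [9] for multiple graphs, called MIGHT, whose exact statement we do not have at hand. We claim no novelty for the form of the rate. To our knowledge, the running times and the exact constant are new.

**Subquadratic algorithms:** Existing methods for one model find large covariance entries [10], assume a covariance oracle [11], or search heuristically [12]. Correlation search [13, 14] has been applied to sparse PCA and robust estimation [15]. It needs a polynomial gap between signal and noise, which minimax estimation of one sGGM does not provide. At the noise level, with $n=b\log p$, the average-case closest pair algorithm of [16] saves only order $\log\log b/\log b$ in the exponent. Here the other tasks supply the gap.

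**Borrowed techniques:**

- Algorithm 1 is a proximal gradient method for the column-wise loss of [17], with growing batches in the spirit of [18].
- Lemma S:1.1 combines precision sampling [19], CountSketch [20], bit testing [21] and sketched matrix products [22].
- Lemma S:1.2 is the method of [13, 14], with bit testing added to list many pairs.
- The greedy analysis of Algorithm 2 follows the pattern of [23].

## 5 Theoretical Analysis

Write $R_j=us_j+rd_j$ and $R=\sum_jR_j=us+rs_{\mathcal G}$.

### 5.1 Computational complexity

**Theorem 5.1.** *Let $n\le p$ and $\log p\le r\le\max(K,\log p)$. W.h.p., a randomized algorithm computes the exact output of Algorithm 1 in*
$$\tilde O\big(KnR/r+Knp^2/r\big)$$
*operations, without fast matrix multiplication. If $n\le(p/r)^{0.3}$, fast multiplication replaces the second term by $Kp^{2+\nu}/r$, for any fixed $\nu>0$.*

**Theorem 5.2.** *Fix $\delta>0$. Let $p$ be large, $\ell\le n\le p$, $r\le K$ and $H=Kn\ell^2/r$. Suppose that, for a large enough constant $C_1$,*
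$$r\ge C_1H^{\delta}\sqrt{K\ell}.\tag{5.1}$$
*W.h.p., the exact output of Algorithm 1 is computed in $\tilde O(KnR/r+p^{\chi})$ operations, where:*

*(a) $\chi=2-\delta/100$, if $\delta\le1$ and $H\le p^{1/15}$;*

*(b) $\chi=2\omega/3+O(1/\delta)$, if $\delta\ge7$ and $H\le p^{1/\delta^2}$.*

### 5.2 Theoretical error bounds

**Theorem 5.3.** *For all $K,n,p$ and all $r\ge\log p'$, with probability at least $1-p'^{-3}$, Algorithm 1 satisfies*
$$\|\widehat\Omega_j-\Omega_j\|^2\le C\,\frac{s_j\log(e+K/r)+rd_j}{n}\quad\text{for every }j.$$

Let $\mathcal P(s,s_{\mathcal G})$ be the class of arrays that satisfy (C-Eig) and have at most $s$ nonzero entries and at most $s_{\mathcal G}$ nonzero groups. Define
$$\Psi=s\log(eKs_{\mathcal G}/s)+s_{\mathcal G}\log p .$$

**Theorem 5.4.** *Let $p$ be large, $\max(2Kp,s_{\mathcal G})\le s\le Ks_{\mathcal G}$ and $(s_{\mathcal G}/p)^2\ell\le n\le p$. Every estimator has $\|\widehat\Omega-\Omega\|^2\ge c\Psi/n$ with probability at least $1/2$ for some $\Omega\in\mathcal P(s,s_{\mathcal G})$.*

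For $s_{\mathcal G}=2p$ and $s=2Kp$, the proof uses only graphs that are matchings. Their covariance matrices have at most two nonzero entries per row, and they satisfy C-MinInf$\Sigma$ and C-Sparse$\Sigma$. The lower bound is at least $cKp/n$, whereas [1, Corollary 5.5] states $O(p\ell/n)$. That statement therefore fails when $K\gg\ell$.

Now let $\mathcal U(d)$ be the class of arrays that satisfy (C-Eig) and $\max_jd_j\le d$.

**Theorem 5.5.** *Suppose $n\le p$, $K/\ell\to\infty$ and $n/(d+\ell)\to\infty$. For fixed $\epsilon$, uniformly over $\mathcal U(d)$, Algorithm 2 satisfies*
$$\mathbb E\|\widehat\Omega-\Omega\|^2\le(1+C\epsilon+o(1))\,\frac{\kappa^2K(s_{\mathcal G}+p)}{n},$$
*where $C$ depends only on $\kappa$. W.h.p. it takes $\tilde O(Knds_{\mathcal G}+np^2)$ operations. Under the hypotheses of Theorem 5.2 with $r=K$, the term $np^2$ can be replaced by $p^\chi$.*

*If also $d^2=o(n)$, then*
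$$\inf_{\widehat\Omega}\sup_{\mathcal U(d)}\mathbb E\|\widehat\Omega-\Omega\|^2=(1+o(1))\,\frac{\kappa^2Kp(d+1)}{n},$$
*and the same holds if the estimator is told the union of the graphs.*

**Corollary 5.6.** *Let $n\le p$. The following hold w.h.p.*

1. *With $r=\max(s/s_{\mathcal G},\log p)$, ITJEM has squared error $O(\Psi/n)$ and cost $\tilde O(Kns_{\mathcal G}+Knp^2s_{\mathcal G}/s)$.*
2. *With $r=K\ge\log p$, it has squared error $O(Ks_{\mathcal G}/n)$ and cost $\tilde O(Kns_{\mathcal G}+np^2)$. If $K\ge p$ and $s_{\mathcal G}=\tilde O(p)$, this is near-linear in the input size $Knp$.*
3. *In part 2, the term $np^2$ can be replaced by $p^{2-\gamma/700}$ if $\ell\le n\le p^{1/16}$ and $n^\gamma\ell\le K\le p^{O(1)}$ for a fixed $\gamma\in(0,1]$.*
4. *In part 2, the total cost is $p^{2\omega/3+o(1)}$ if $n\ge\ell$, $K=p^{o(1)}$, $\log K/\log n\to\infty$ and $s_{\mathcal G}=p^{1+o(1)}$.*

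*Proof.* Parts 1 and 2 follow by substitution in Theorems 5.1 and 5.3. For $r=K$ and $n\ge\ell$ we have $H=n\ell^2\le n^3$, so (5.1) holds once $\sqrt{K/\ell}\ge C_1n^{3\delta}$. Take $\delta=\gamma/7$ in part 3 and an arbitrarily large $\delta$ in part 4. $\square$

The bound $\omega<2.3712$ [25] gives $2\omega/3<1.581$. The bound $\omega\le9/4$ announced in [26] would give $3/2$.

Part 1 uses the ratio $s/s_{\mathcal G}$, while parts 2–4 and Algorithm 2 need no knowledge of the sparsity. Outputs can be symmetrized without increasing the error, but need not be positive definite. We do not claim that the subquadratic exponents are optimal or practical.

# Appendix

## S:1 Useful lemmas

We use four standard facts. In each w.h.p. statement of this section, the constants can be chosen to allow a union bound over all positions and rounds.

**(F1) Bernstein's inequality** [27]. For independent centered $\xi_\alpha$ with sub-exponential norm at most $b$,
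$$\Pr\Big(\big|\textstyle\sum_\alpha z_\alpha\xi_\alpha\big|>Cb(\|z\|\sqrt x+\|z\|_\infty x)\Big)\le2e^{-x}.$$
Suppose the columns of $\Theta^{(i)}$ have norm at most $2\kappa$ and are independent of the batch. Then each entry of $(\widehat\Sigma^{(i)}-\Sigma^{(i)})\Theta^{(i)}$ is an average of such variables with $b=O(\kappa)$, because its terms are centered products of two Gaussians.

**(F2)** Let $K\ge\ell$ and $q\ge1$. Let $Z_1,\dots,Z_K$ be independent, with $\Pr(Z_i>b(q+x))\le2e^{-x}$ for $0\le x\le20\ell$. Then $\sum_iZ_i\le CbqK$ w.h.p. Indeed, $\zeta_i=\min\{(Z_i/b-q)_+,20\ell\}$ has $\mathbb Ee^{\zeta_i/2}\le3$, and w.h.p. no truncation occurs.

**(F3) Fits.** Let $P=(\Sigma^{(i)}_{SS})^{-1}$, so that $P\preceq\kappa I$. For $m>q+3$, the inverse Wishart moments [28] give $\mathbb E\hat\theta^{(i)}=Pe_j$ and
$$\operatorname{Var}(z^\top\hat\theta^{(i)})=\frac{(m-q+1)(z^\top Pe_j)^2+(m-q-1)(z^\top Pz)P_{jj}}{(m-q)(m-q-3)}.$$
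If $q+x\le cm$, then $\|\widehat\Sigma^{(i)}_{SS}-\Sigma^{(i)}_{SS}\|_{op}\le C\sqrt{(q+x)/m}$ with probability at least $1-2e^{-x}$ [27]. On that event, $\|\hat\theta^{(i)}\|\le2\kappa$ and $\|\hat\theta^{(i)}-Pe_j\|^2\le C(q+x)/m$.

**(F4)** Let $\mathrm{MM}(x,y,z)$ be the cost of multiplying an $x\times y$ matrix by a $y\times z$ matrix. Then $\mathrm{MM}(x,x^{0.3},x)=O(x^{2+\nu})$ for every $\nu>0$ [24].

**Lemma S:1.1.** *Let $M^{(i)}=Y^{(i)\top}V^{(i)}$ for given $m\times p$ matrices, $m\le p$. Suppose that every column of every $M^{(i)}$ has squared norm at most $4p\eta^2$, and that at most $E$ entries of $M$ exceed $2\eta$ in absolute value. Let $0\le\phi(x)\le x^2$ be computable in constant time, and put $\Phi_{kj}=\sum_i\phi(M^{(i)}_{kj})$.*

*For $v>0$ and $\varepsilon\in(0,1]$, one can compute w.h.p. a matrix $Q$ with*
$$|Q_{kj}-\Phi_{kj}|\le\varepsilon\Phi_{kj}+C\ell v/\varepsilon\quad\text{for all }k,j,$$
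*in $\tilde O\big(Kmp+mE+mp^2(1+K\eta^2/v)\big)$ operations.*

*Proof.* Draw independent uniform $U_i\in(0,1]$ and define
$$Q_{kj}=\sum_i\max\{\phi(M^{(i)}_{kj}),v\}\,\mathbf 1\{\phi(M^{(i)}_{kj})\ge vU_i\}.$$
A term with $\phi\ge v$ is constant. Any other term is $v$ times a Bernoulli variable of mean $\phi/v$. So $Q_{kj}$ has mean $\Phi_{kj}$ and variance at most $v\Phi_{kj}$. Bernstein's inequality for bounded variables bounds the error by $C(\sqrt{v\ell\Phi_{kj}}+v\ell)$, which gives the stated accuracy.

To evaluate $Q$, it suffices to find the entries of each $M^{(i)}$ of magnitude at least $\tau_i=\sqrt{vU_i}$. If $\tau_i<4\eta$, compute $M^{(i)}$ in full and set $B_i=p$. Otherwise set $B_i=\lceil4p\eta^2/\tau_i^2\rceil$, and sketch each column $x$ as follows.

Let $b=\lceil\log_2p\rceil$. Hash the indices into $200bB_i$ buckets with random signs. For each bucket, store its signed sum. Also store the $2b$ partial sums obtained by fixing one bit of the index.

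Fix an index $k$. The contribution of the other indices to any counter of its bucket has mean zero and variance at most $\tau_i^2/(200b)$. By Chebyshev's inequality, with probability at least $3/4$ all $2b+1$ contributions are smaller than $\tau_i/4$ in magnitude. The bucket sum then gives $x_k$ within $\tau_i/4$. If $|x_k|\ge\tau_i$, comparing the magnitudes of the two partial sums for each bit also reveals $k$.

Repeat $O(\ell)$ times, and keep the decoded indices whose median estimate has magnitude at least $3\tau_i/4$. W.h.p. we keep all entries of magnitude at least $\tau_i$, and only entries of magnitude above $\tau_i/2\ge2\eta$. Evaluating the kept entries exactly costs $O(mE)$ in total.

The sketch is a matrix $\Pi_i$ with $\tilde O(B_i)$ rows and $\tilde O(1)$ nonzero entries per column. Forming $\Pi_iY^{(i)\top}$ costs $\tilde O(mp)$. The remaining work is one product of shape $\tilde O(B_i)\times m\times p$ and a scan of its result.

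Finally, $B_i\le1+p\min(1,q/U_i)$ with $q=16\eta^2/v$, and $\mathbb E\min(1,q/U_i)\le q(1+\log_+(1/q))$. Chernoff's bound gives, w.h.p.,
$$\textstyle\sum_iB_i=\tilde O\big(K+p(1+K\eta^2/v)\big).\tag{S:1–1}$$
This proves the cost bound. $\square$

**Lemma S:1.2.** *Let $a_k,b_j\in[-1,1]^D$ for $k,j\le p$, with coordinates available in constant time, and put $\gamma_{kj}=\langle a_k,b_j\rangle/D$. Fix $\delta>0$, and let $\rho\in(0,1]$ and $\Lambda\ge\max(2,\rho^{-\delta})$. Call $(k,j)$ large if $|\gamma_{kj}|>\rho/\Lambda$. Suppose each $j$ belongs to at most $\Delta\ge1$ large pairs.*

*Let $g\ge1$ be an integer with $2g^2\Delta\le p$, and let $P=\lceil p/g\rceil$. W.h.p., one can find a set containing $\{\gamma_{kj}\ge\rho\}$ and contained in $\{\gamma_{kj}\ge\rho/2\}$ at cost*
$$\tilde O\big(\mathrm{MM}(P,N^2,P)+P\,\mathrm{MM}(N,g,N)+pN+p\Delta g\rho^{-2}\big),$$
*where $N=\tilde O(\rho^{-2}g^{1+1/\delta})$.*

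*Proof.* *Amplification.* Let $h$ be the least integer with $\Lambda^h\ge10\sqrt g$. Then $\rho^{-h}\le\rho^{-1}(10\sqrt g)^{1/\delta}$. Draw $N=\lceil Cg\ell\rho^{-2h}\rceil$ uniform $h$-tuples of coordinates. Let $\tilde a_k,\tilde b_j\in[-1,1]^N$ list the products along these tuples.

By Hoeffding's inequality, w.h.p. every $\langle\tilde a_k,\tilde b_j\rangle/N$ is within $\rho^h/(10\sqrt g)$ of $\gamma_{kj}^h$. Hence
$$\psi_{kj}=\big(\langle\tilde a_k,\tilde b_j\rangle/(N\rho^h)\big)^2$$
is at least $0.81$ when $\gamma_{kj}\ge\rho$, and at most $1/(25g)$ when $(k,j)$ is not large.

*Block tests.* For sets $A,B$ of size at most $g$, draw independent signs and let
$$Z=\sum_{k\in A,\,j\in B}\varepsilon_k\varepsilon'_j\psi_{kj}.$$
If $A\times B$ has no large pair, then $\mathbb EZ^2\le1/625$, so $\Pr(|Z|\ge1/2)<0.01$.

If it has a pair with $\gamma_{kj}\ge\rho$, condition on all signs except $\varepsilon_k,\varepsilon'_j$. The average of $\varepsilon_k\varepsilon'_jZ$ over these two signs is $\psi_{kj}$. Hence $\Pr(|Z|\ge1/2)\ge1/4$.

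So $O(\ell)$ repetitions give a test that is w.h.p. negative in the first case and positive in the second. Moreover,
$$N^2\rho^{2h}Z=\Big\langle\sum_{k\in A}\varepsilon_k\tilde a_k\tilde a_k^\top,\ \sum_{j\in B}\varepsilon'_j\tilde b_j\tilde b_j^\top\Big\rangle .$$
Testing $P$ row sets against $P$ column sets therefore costs the first two terms of the claimed bound.

*Listing.* Split the columns into $P$ fixed blocks of size at most $g$. Split the rows likewise after a random permutation. For each pair of blocks $A,B$ and each bit position, test $B$ against the two parts of $A$ determined by that bit. If exactly one part is positive for every bit, the outcomes spell an index $k$. Make the pairs in $\{k\}\times B$ candidates.

Suppose $\gamma_{kj}\ge\rho$ with $j\in B$. At most $g\Delta$ rows form a large pair with $B$. With probability at least $1-g^2\Delta/p\ge1/2$, none of them except $k$ lies in the block of $k$. Then $(k,j)$ becomes a candidate. So $O(\ell)$ permutations find all such pairs w.h.p.

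A pair of blocks yields candidates only if it contains a large pair, so there are $\tilde O(p\Delta g)$ candidates. Estimate each $\gamma_{kj}$ within $\rho/4$ from $O(\ell\rho^{-2})$ random coordinates, and keep the candidates whose estimate is at least $3\rho/4$. $\square$

To apply Lemma S:1.1, let $\Theta$ have columns of norm at most $2\kappa$ in every task. Let $X^{(i)}$ be an independent batch of size $m\le p$, and put $V=X\Theta$, $M=X^\top V/m$ and $\bar M=\Sigma\Theta$.

By (F1), w.h.p. all entries of $M-\bar M$ have magnitude at most $\eta=C\ell/\sqrt m$, where we take $C\ge2\kappa$. Each column of $M^{(i)}$ then has squared norm at most $8\kappa^2+2p\eta^2\le4p\eta^2$. An entry of $M$ above $2\eta$ requires an entry of $\bar M$ above $m^{-1/2}$. So the lemma applies with
$$\eta=C\ell/\sqrt m,\qquad E=Kp+m\|\bar M-I\|^2.\tag{S:1–2}$$

**Lemma S:1.3.** *In this setting, suppose that $V$ is given, $m$ is even, $cn\le m\le n$ and $\ell\le n\le p$. Let $r\le K$ and $cr/n\le\tau^2\le CK$. W.h.p., a $\tau$-list for $\Theta$ can be computed at cost*

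*(i) $\tilde O(Knp+np^2+n^2\|\bar M-I\|^2)$, if $r=K$ and $K/\ell$ is large enough;*

*(ii) $\tilde O(p^\chi)$, under the hypotheses of Theorem 5.2.*

*Proof.* Let $M^1,M^2$ be the versions of $M$ from the two halves of the batch, and let $\Gamma_{kj}=\langle M^1_{kj},M^2_{kj}\rangle$. Fix a position, and write $\mu=\bar M_{kj}$ and $w^h=M^h_{kj}-\mu$ for $h=1,2$.

By (F1), $|\langle z,w^h\rangle|\le C\|z\|\sqrt{\ell/m}$ w.h.p. for any $z$ independent of $w^h$. By (F1) and (F2), $\|w^2\|^2\le CK/m$ w.h.p. Taking $z=\mu$ and $z=w^2$ gives
$$\big|\Gamma_{kj}-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+\xi,\qquad\xi=C\sqrt{K\ell}/n.\tag{S:1–3}$$
In both cases $\xi\le\tau^2/16$. Hence any set between $\{\Gamma_{kj}\ge\tau^2/4\}$ and $\{\Gamma_{kj}\ge\tau^2/8\}$ is a $\tau$-list.

(i) We have $\Gamma=\Phi^+-\Phi^-$, where $\Phi^\pm_{kj}=\|M^\pm_{kj}\|^2$ and $M^\pm=(M^1\pm M^2)/2$. Here $M^+=M$, and w.h.p. all entries of $M^-$ have magnitude at most $\eta$. In particular $\Phi^-_{kj}\le K\eta^2\le C\ell^2\tau^2$.

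Apply Lemma S:1.1 to both arrays with $\phi(x)=x^2$, $\varepsilon=c/\ell^2$ and $v=c'\tau^2/\ell^3$. This estimates every $\Gamma_{kj}$ within $|\Gamma_{kj}|/8+\tau^2/64$. Keep the positions whose estimate is at least $3\tau^2/16$. The cost follows from (S:1–2) and $K\eta^2/v=\tilde O(1)$.

(ii) W.h.p. all squared entries of $X$ and $V$ are at most $L=C\ell$. Index coordinates by a task $i$ and one sample from each half, $\alpha$ and $\alpha'$. Set
$$a_k(i,\alpha,\alpha')=X^{(i)}_{\alpha k}X^{(i)}_{\alpha'k}/L,\qquad b_j(i,\alpha,\alpha')=V^{(i)}_{\alpha j}V^{(i)}_{\alpha'j}/L .$$
Then $\gamma_{kj}=\Gamma_{kj}/(KL^2)$. Take $\rho=\tau^2/(4KL^2)$, so that $1\le\rho^{-1}\le C_2H$. Take $\Lambda=(C_2H)^\delta$, which is at least $2$ for large $p$.

Condition (5.1) gives $\xi\le\tau^2/(16\Lambda)$. By (S:1–3), a large pair has $\|\bar M_{kj}\|^2>\tau^2/(8\Lambda)$. Since $\|\bar M_j\|^2\le4\kappa^2K$, Lemma S:1.2 applies with $\Delta=O(H^{1+\delta})$.

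In case (a), take $g=\lfloor p^{\delta/160}\rfloor$. Then $N^2=\tilde O(p^{4/15+1/40})=\tilde O(P^{0.3})$. By (F4), the first cost term is $\tilde O(p^{2-\delta/100})$. The others are $\tilde O(p^{1.3})$.

In case (b), take $g=\lfloor p^{1/3}\rfloor$. Then $N=\tilde O(p^{1/3+O(1/\delta)})$ and $\Delta=O(p^{2/\delta})$. Up to $O(1/\delta)$, the four cost terms have exponents $2\omega/3$, $(2+\omega)/3$, $4/3$ and $4/3$. The first is the largest.

In both cases $2g^2\Delta\le p$ for large $p$. $\square$

## S:2 Proofs

**Proof of Theorem 5.3**

*Noise.* Fix a round $t$, condition on the earlier batches, and drop the subscript $t$. Let $\bar M=\Sigma\Theta^{t-1}$ and $W=\mathrm{clip}(M)-\bar M$.

The entries of $\bar M$ lie in $[-\kappa,\kappa]$. So, entry by entry, $|W|\le\min(|M-\bar M|,2\kappa)$. By (F1), for a suitable $C_0$,
$$\Pr(|W^{(i)}_{kj}|>x)\le2e^{-mx^2/\sigma^2}\quad\text{for all }x\ge0.\tag{S:2–1}$$
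The variables $\zeta_i=(m|W^{(i)}_{kj}|^2/\sigma^2-u)_+$ are independent, and $\mathbb Ee^{\zeta_i/2}\le1+2e^{-u}$. As $Ke^{-u}\le r$, we get $\Pr(\sum_i\zeta_i>16r)\le e^{-6r}$.

Also $\|\mathcal S_\lambda(W_{kj})\|^2\le(\sigma^2/m)\sum_i\zeta_i$. With probability at least $1-p^2Te^{-6r}\ge1-p'^{-3}$, therefore,
$$\|\mathcal S_{\lambda}(W_{kj})\|\le\lambda'/2\quad\text{for all rounds and positions}.\tag{S:2–2}$$
We work on this event.

*One round.* Let $\mathcal T=\mathcal B_{\lambda'}\circ\mathcal S_\lambda$, which is nonexpansive. It is applied to $\Omega+B-W$, where $B=(I-\Sigma)(\Theta^{t-1}-\Omega)$. Fix $j$ and write $D_t=\|\Theta_j^t-\Omega_j\|$. By (C-Eig), $\|B_j\|\le\beta D_{t-1}$.

If $\Omega_{kj}=0$, then $\mathcal T(\Omega_{kj}-W_{kj})=0$ by (S:2–2). For scalars,
$$|\mathcal S_\lambda(x-w)-x|\le2\lambda\mathbf 1\{x\ne0\}+|\mathcal S_\lambda(w)|,$$
and $\mathcal B_{\lambda'}$ moves a vector by at most $\lambda'$. So a group with $q\ge1$ nonzero entries satisfies
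$$\|\mathcal T(\Omega_{kj}-W_{kj})-\Omega_{kj}\|\le2\lambda\sqrt q+\tfrac32\lambda' .$$
The projection does not increase the error, because the true columns lie in the ball. Hence
$$D_t\le\beta D_{t-1}+2\lambda\sqrt{s_j}+\tfrac32\lambda'\sqrt{d_j}\le\beta D_{t-1}+13\sigma\sqrt{R_j}\,\beta^{t/2}.$$

*All rounds.* We have $D_0\le\kappa\sqrt K\le\kappa\sqrt{R_j}$ and $\sqrt\beta\le1-1/(2\kappa)$. Induction gives $D_t\le26\sigma\kappa\sqrt{R_j}\,\beta^{t/2}$. Since $m_t\le4\beta^{-t}$ and $T$ is maximal, $n\le8\kappa\beta^{-T}$. Thus $D_T^2\le CR_j/n$. $\square$

**Proof of Theorem 5.1**

We continue on the event (S:2–2). The last proof gives $\|\Theta_j^{t-1}-\Omega_j\|^2\le CR_j/m_t$. Since $\bar M-I=\Sigma(\Theta^{t-1}-\Omega)$, it follows that
$$\|B_j\|^2\le CR_j/m_t,\qquad\|(\bar M-I)_j\|^2\le CR_j/m_t.\tag{S:2–3}$$
If $\Omega_{kj}=0$ and $\Theta^t_{kj}\neq0$, then $\|B_{kj}\|>\lambda'/2$. So column $j$ of every iterate has $O(R_j/r)$ nonzero groups. In particular, $V=X\Theta^{t-1}$ costs $O(KnR/r)$.

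An off-diagonal group that is zero in $\Theta^{t-1}$ becomes nonzero only if $\Phi_{kj}>\lambda'^2$, where $\Phi_{kj}=\|\mathcal S_\lambda(\mathrm{clip}\,M_{kj})\|^2$. By (S:2–2),
$$\sqrt{\Phi_{kj}}\le\|\bar M_{kj}\|+\lambda'/2.\tag{S:2–4}$$

Call a list *valid* if it contains all positions with $\Phi_{kj}>\lambda'^2$ and only positions with $\|\bar M_{kj}\|\ge\lambda'/10$. By (S:2–3), a valid list has $O(R/r)$ elements. Evaluating the update on this list, the diagonal and the old support performs the round exactly, at cost $O(KnR/r)$.

To find a valid list, apply Lemma S:1.1 with $\phi(x)=\mathcal S_\lambda(\mathrm{clip}\,x)^2$, $\varepsilon=1/10$ and $v=c\lambda'^2/\ell$. Then $|Q_{kj}-\Phi_{kj}|\le(\Phi_{kj}+\lambda'^2)/10$. The set $\{Q_{kj}\ge\frac34\lambda'^2\}$ contains every position with $\Phi_{kj}>\lambda'^2$, and its members have $\sqrt{\Phi_{kj}}\ge\frac34\lambda'$. It is valid by (S:2–4).

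By (S:1–2) and (S:2–3), $E=O(R)$ and $\eta^2/v=O(\ell^3/r)$. Since $r\le K\ell$, $R/r\ge p$ and $T=O(\log n)$, the first claim follows.

For the second claim, put $P=\lceil p/r\rceil$ and cut the products in Lemma S:1.1 into pieces of shape $P\times m\times P$. By (F4) and (S:1–1), they cost
$$\tilde O\Big(\sum_i(B_i+P)p^{1+\nu}\Big)=\tilde O(Kp^{2+\nu}/r).\qquad\square$$

**Proof of Theorem 5.2**

Condition (5.1) and $r\le K$ imply $r\ge\ell$, so the preceding analysis applies. By (S:2–4), any $(\lambda'_t/2)$-list for $\Theta^{t-1}$ is valid.

The last batch has size $m_T\ge n/(4\kappa)$. It is independent of $\Theta^{t-1}$ for every $t\le T$, because Algorithm 1 defines that iterate from earlier batches. Use this batch in Lemma S:1.3(ii) in every round, and take a union bound over the rounds. $\square$

**Proof of Theorem 5.4**

*The prior.* Set $d=\lfloor s_{\mathcal G}/(2p)\rfloor$, $k=\lfloor s/s_{\mathcal G}\rfloor$, $b=\lfloor p/(2d)\rfloor$ and $h=\lfloor K/k\rfloor$. The hypotheses give $d,k,h\ge1$ and $b\ge\lfloor\sqrt p\rfloor$.

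Form $d$ left clusters and $d$ right clusters of $b$ nodes each. Join every left cluster to every right cluster by an independent uniform perfect matching. The graph has maximum degree $d$ and $E=d^2b\ge s_{\mathcal G}/16$ edges.

Fix $k$ disjoint sets of $h$ tasks. A *slot* is an edge together with one of these sets, so there are $N=Ek$ slots. In each slot, choose a uniform task and sign, and put $\pm a$ in the two corresponding symmetric entries of an array $A$. Let $\Omega^{(i)}=\frac32I+A^{(i)}$, with
$$a^2=\frac{c'\Psi_0}{nN},\qquad\Psi_0=E\log b+N\log(2h).$$

We have $\Psi_0\ge c\Psi$, because $N\ge s/32$ and $2h\ge\max(2,Ks_{\mathcal G}/s)$. Also $a^2\le c'\ell/n$, so $da\le1/2$ for small $c'$, and the spectra lie in $[1,2]$. There are at most $p+pd\le s_{\mathcal G}$ nonzero groups and $Kp+pdk\le s$ nonzero entries. Hence $\Omega\in\mathcal P(s,s_{\mathcal G})$.

*Small balls.* Suppose a ball of squared radius $Na^2/4$ contains a member $A'$ of the family. Any other member $A$ in it has $\langle A,A'\rangle\ge\frac32Na^2$. So $A$ agrees with $A'$ in at least $3N/4$ slots, and shares at least $3E/4$ edges with it.

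Any $t$ given edges are all present with probability at most $(e/b)^t$. Sharing $3E/4$ edges thus has probability at most $2^E(e/b)^{3E/4}\le b^{-E/2}$ for large $p$.

Given the edges, the slots agree independently, each with probability at most $1/(2h)$. By Chernoff's bound, $3N/4$ agreements have probability at most $e^{-cN\log(2h)}$. Taking the smaller bound, every such ball has prior mass at most $e^{-c\Psi_0}$.

*Information.* The Kullback–Leibler divergence from the data law under $\Omega$ to that under $\frac32I$ is at most $Cn\|A\|^2=2Cc'\Psi_0$. This also bounds the mutual information $\mathcal I$.

If all balls of a given radius have prior mass at most $\pi_0$, Fano's inequality [29] bounds the probability of estimating within that radius by $(\mathcal I+\log2)/\log(1/\pi_0)$. For small $c'$ this is at most $1/2$. Finally, $Na^2/4\ge c\Psi/n$. $\square$

**Proof of Theorem 5.5**

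In this proof $C$ does not depend on $\epsilon$, while $C_a$ may. Fix a column $j$. Write $\theta^*=\Omega_j$, and let $S^*$ index its $d_j$ nonzero groups.

*Step 1: population fits.* For $S\ni j$, let $\theta^S$ be the mean of the fit on $S$. Among arrays supported on $S$, it minimizes
$$\textstyle\sum_i(\theta^{(i)}-\theta^{*(i)})^\top\Sigma^{(i)}(\theta^{(i)}-\theta^{*(i)}).$$
Let $F(S)$ be the minimum, and let $G=\Sigma(\theta^S-\theta^*)$, which vanishes on $S$. By (C-Eig),
$$\|G\|^2\le F(S)\le\|\theta^*_{S^c}\|^2,\qquad\|\theta^S-\theta^*\|^2\le\kappa F(S).\tag{S:2–5}$$

We have $F(S)=\langle G_{S^*},\theta^S-\theta^*\rangle\le\|G_{S^*}\|\sqrt{\kappa F(S)}$, so $\|G_{S^*}\|^2\ge F(S)/\kappa$. For $S'\supseteq S$, the trial point $\theta^S-G_{S'}$ gives $F(S')\le F(S)-\|G_{S'}\|^2$. Together,
$$F(S')\le\beta F(S)+\|G_{S^*\setminus S'}\|^2.\tag{S:2–6}$$

*Step 2: sizes and cost.* For $r=K$ we have $R_j\le3Kd_j$. By the proofs of Theorems 5.3 and 5.1, w.h.p. the initial set has $|S|\le Cd_j$ and $F(S)\le CKd_j/m$. The second bound persists as $S$ grows.

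Consider a round with $|S|=o(m)$. By (F2), (F3) and (S:2–5), w.h.p. the fitted columns have norm at most $2\kappa$, and
$$\|(\bar M-I)_j\|^2\le2\|G\|^2+2\|\hat\theta-\theta^S\|^2\le CK(d_j+|S|)/m .$$
Lemma S:1.3 then yields a $\tau$-list, which adds at most $Ca^{-2}(d_j+|S|)$ indices. By induction, $|S|\le C_ad_j=o(m)$ throughout the $J$ rounds.

The fits cost $O(Kn\sum_jd_j^2)=O(Knds_{\mathcal G})$. With Lemma S:1.3, this gives the stated running times.

The failure events contribute $O(\kappa^2Kp^{-3})=o(K/n)$ to the risk of the column. Below, expectations carry the indicator that no failure has occurred so far. We drop the current round's indicator from nonnegative terms before applying the moment formulas in (F3).

*Step 3: missed groups.* Let one round enlarge $S$ to $S'$. For $k\in S^*\setminus S$ with $G_k\ne0$, put
$$\xi_k=\langle\bar M_{kj}-G_k,\ G_k\rangle/\|G_k\|.$$
Given the past, the coordinates of $\bar M_{kj}-G_k$ are independent and centered, with variance at most $C/m$ by (F3). So $\mathbb E\xi_k^2\le C/m$.

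If $k\notin S'$, then $\|\bar M_{kj}\|<\tau$, and hence $\|G_k\|\le\tau+|\xi_k|$. By (S:2–6),
$$\mathbb EF(S')\le\beta\,\mathbb EF(S)+d_j(2\tau^2+C/m).$$
Let $L$ be the set after the $J$ rounds. Since $\beta^J\le a^2$ and $K\to\infty$,
$$\mathbb EF(L)\le Ca^2Kd_j/m.\tag{S:2–7}$$

*Step 4: pruning.* Condition on $L$, and put $z=aK/m$ and $x_k=\|\theta^L_k\|^2$. By (F3), $\langle\hat\theta_k,\hat\theta'_k\rangle$ has mean $x_k$ and variance at most $C(x_k/m+K/m^2)$. Let $\widehat S$ be the pruned set.

By (S:2–5), at most $2\kappa F(L)/z$ indices outside $S^*$ have $x_k>z/2$. Each other index of $L\setminus S^*$ survives with probability at most $C/(a^2K)$, by Chebyshev's inequality. With (S:2–7) and $|L|\le C_ad_j$, this gives
$$\mathbb E|\widehat S|\le(1+Ca+o(1))\,d_j .$$

For $k\in S^*$, we have $x_k\Pr(k\notin\widehat S)\le2z+C/(am)$. This is trivial if $x_k\le2z$, and follows from Chebyshev's inequality otherwise. Also
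$$\|\theta^*_{\widehat S^c}\|^2\le2\|\theta^L-\theta^*\|^2+2\sum_{k\in S^*\setminus\widehat S}x_k .$$
Therefore $\mathbb E\|\theta^*_{\widehat S^c}\|^2\le CaKd_j/m$.

*Step 5: the final fit.* This fit uses $n'\ge(1-\epsilon)n$ fresh samples. Sum the variance formula of (F3) over coordinates and tasks. Given $\widehat S$, the total variance is at most $(1+o(1))\kappa^2K(|\widehat S|+1)/n'$. By (S:2–5), the squared bias is at most $\kappa\|\theta^*_{\widehat S^c}\|^2$. Hence
$$\mathbb E\|\widehat\Omega_j-\Omega_j\|^2\le\frac{\kappa^2K(d_j+1)}{n}\Big[\frac{1+Ca}{1-\epsilon}+\frac{Ca\log(1/a)}{\epsilon}+o(1)\Big].$$
With $a=\epsilon^3$, the bracket is at most $1+C\epsilon+o(1)$. Summing over $j$ proves the upper bound.

*Step 6: the lower bound.* Fix $\delta\in(0,1/2]$ and a known partition into $\lfloor p/d\rfloor$ blocks of $d$ nodes, leaving the other nodes isolated. Let $\Omega^{(i)}=(\kappa-\delta)I+A^{(i)}$, with $A^{(i)}$ symmetric and supported on the blocks.

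Draw the free entries independently from the density $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$, where $h=\delta/d$. This density has Fisher information $\pi^2d^2/\delta^2=o(n)$. All spectra lie in $[\kappa-2\delta,\kappa]$, so $\Omega\in\mathcal U(d)$.

One sample has Fisher information $\frac12\operatorname{tr}(\Sigma^{(i)}D\Sigma^{(i)}D)$ in a symmetric direction $D$. This is at most $(\kappa-2\delta)^{-2}$ for an off-diagonal parameter, and at most half of that for a diagonal one.

The van Trees inequality [30] bounds the Bayes risk of a scalar parameter below by the reciprocal of the mean data information plus the prior information. Apply it to each entry, conditionally on the other free entries. The total risk is at least
$$(1-o(1))\,K\lfloor p/d\rfloor\,\big(d(d-1)+2d\big)\frac{(\kappa-2\delta)^2}{n}.$$
Let $\delta\to0$ here, and let $\epsilon\to0$ in the upper bound, where $s_{\mathcal G}\le pd$. The union graph is fixed under this prior, so revealing it does not change the bound. $\square$

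## References

[1] B. Wang, J. Gao, Y. Qi. A fast and scalable joint estimator for learning multiple related sparse Gaussian graphical models. arXiv:1702.02715.

[2] E. Yang, A. Lozano, P. Ravikumar. Elementary estimators for graphical models. NeurIPS, 2014.

[3] P. Danaher, P. Wang, D. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. JRSS B, 2014.

[4] T. Cai, H. Li, W. Liu, J. Xie. Joint estimation of multiple high-dimensional precision matrices. Statistica Sinica, 2016.

[5] Z. Ren, Y. Kang, Y. Fan, J. Lv. Tuning-free heterogeneous inference in massive networks. JASA, 2019.

[6] S. R. Bhowal, D. Paul, G. K. Basak, S. Das. Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

[7] K. Lounici, M. Pontil, A. Tsybakov, S. van de Geer. Oracle inequalities and optimal inference under group sparsity. arXiv:1007.1771.

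[8] T. Cai, A. Zhang, Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. IEEE Trans. Inf. Theory, 2022.

[9] Y. Zhang, Z. Li, S. Liu, J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.

[10] O. Shwartz, B. Nadler. Detecting the large entries of a sparse covariance matrix in sub-quadratic time. arXiv:1505.03001.

[11] G. Lugosi, J. Truszkowski, V. Velona, P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. arXiv:1906.09501.

[12] T. Peixoto. Scalable network reconstruction in subquadratic time. arXiv:2401.01404.

[13] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.

[14] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. arXiv:1510.03895.

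[15] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.

[16] J. Alman, A. Andoni, H. Zhang. Faster algorithms for average-case orthogonal vectors and closest pair problems. arXiv:2410.22477.

[17] W. Liu, X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. arXiv:1203.3896.

[18] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NeurIPS, 2012.

[19] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[20] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[21] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM TODS, 2005.

[22] R. Pagh. Compressed matrix multiplication. ACM Trans. Comput. Theory, 2013.

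[23] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[24] F. Le Gall. Faster algorithms for rectangular matrix multiplication. FOCS, 2012.

[25] E. Dupont et al. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884.

[26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[27] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018. Theorems 2.8.2 and 4.6.1.

[28] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

[29] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint, 2013.

[30] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
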